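# A Short Proof of Perfect Dimensionality Recovery by Variational Bayesian PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) PCA selects the number of components and the noise variance by minimizing a single free energy. Nakajima, Tomioka, Sugiyama and Babacan showed that it recovers the true rank of a large matrix when the weakest signal is strong enough, even if the noise variance is found only by local search. In this paper, we give a short proof of their theorem, starting from the definition of the free energy. The true rank and the aspect ratio are fixed, the model rank is at least the true rank, and the noise is i.i.d. with mean zero and a finite fourth moment. Normalizing the posterior means by their second moments splits the free energy into two-variable problems. Two inequalities for its slope then force every local minimizer to approach the true noise variance. No earlier result on VB matrix factorization is used.

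## 1 Introduction

The variational Bayesian (VB) method [1] replaces a posterior by the closest distribution under which chosen groups of parameters are independent. Applied to PCA [7], it sets some components exactly to zero and thereby estimates the rank. Nakajima et al. [18, Theorem 5] gave a sufficient condition for this estimate to be correct for large matrices when the noise variance is unknown. That paper sketches the proof. Its journal version [19] contains the only full proof we know of, and also identifies the sharp signal threshold.

The existing argument has several stages. The optimal posterior covariances are first shown to be diagonal [16, 17]. The stationarity equations are then solved for every fixed prior, and the solution is optimized over the prior [17, 19]. Finally, the free energy is studied as a function of the noise variance. There, spurious minima are excluded in [19] by quasi-convexity and Ibragimov's theorem on convolution with a log-concave density [12].

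In this paper, we reach the same conclusion in two steps. First, we eliminate the prior *before* solving for the posterior. One completed square and Horn's singular value inequality then give the minimum of the free energy (Theorem 1). Second, we bound the slope of this minimum with respect to the noise variance from both sides (Theorem 2). For fixed rank and i.i.d. noise with a finite fourth moment, the recovery theorem follows in a few lines, with the threshold of [19] (Theorem 3).

Like [18], we rely on two facts from random matrix theory: the Marčenko–Pastur law and the location of outlying singular values. The formulas for the solution and the threshold are due to [17, 18, 19]. Our contribution is the proof.

## 2 Formulation

This section specifies the model and the estimator.

### 2.1 Matrix Factorization Model

Let $V\in\mathbb R^{L\times M}$ be observed, with $\alpha=L/M\le1$. Write its singular value decomposition as
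$$V=\sum_{h=1}^L\gamma_h\,\omega_{b_h}\omega_{a_h}^\top,\qquad \gamma_1\ge\dots\ge\gamma_L\ge0 .$$
For a model rank $1\le H\le L$, the parameters are $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$. Under the likelihood $p(V|A,B)$, the entries of $V-BA^\top$ are independent $\mathcal N(0,\sigma^2)$. Under the priors $p(A)$ and $p(B)$, the rows are independent $\mathcal N(0,C_A)$ and $\mathcal N(0,C_B)$, respectively, where $C_A$ and $C_B$ are diagonal and positive definite.

### 2.2 Empirical VB Estimation

Let $\langle\cdot\rangle$ denote expectation under a product distribution $r=r(A)r(B)$. The free energy is
$$F=\mathrm{KL}\big(r(A)\|p(A)\big)+\mathrm{KL}\big(r(B)\|p(B)\big)+\frac{LM}{2}\log(2\pi\sigma^2)+\frac{\langle\|V-BA^\top\|_{\rm Fro}^2\rangle}{2\sigma^2}.\tag{1}$$
Let $F_{\min}(\sigma^2)$ be its infimum over $r$, $C_A$ and $C_B$.

The infimum need not be attained, because pruning a component sends the product of its prior variances to zero. We therefore define an *empirical VB (EVB) solution at $\sigma^2$* to be any limit point of $\hat U=\langle BA^\top\rangle$ along a minimizing sequence. Its rank is denoted by $\hat H$. As in [18], *EVB with local search* takes a local minimizer of $F_{\min}$ as the noise variance and returns an EVB solution there.

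## 3 Direct Derivation of the EVB Solution

In this section, we compute $F_{\min}$ and $\hat H$, and then collect the facts we need on large random matrices.

### 3.1 A Two-Variable Problem

For $\tau>0$, let
$$\chi(\tau)=(1+\tau)\Big(1+\frac\alpha\tau\Big),\qquad \Xi(\tau)=\frac{\log(1+\tau)}{\tau}+\frac{\log(1+\tau/\alpha)}{\tau/\alpha}-1 .$$
The function $\Xi$ decreases strictly from $1$ to $-1$, so it has a unique zero $\underline\tau$. The inequality $\log(1+t)>t/(1+t)$ for $t>0$ gives $\Xi(\sqrt\alpha)>0$, and hence $\underline\tau>\sqrt\alpha$. Since $\chi$ increases strictly on $[\sqrt\alpha,\infty)$,
$$\underline x:=\chi(\underline\tau)>\chi(\sqrt\alpha)=(1+\sqrt\alpha)^2=:\overline u .$$
This $\underline x$ is the constant of [18], where $\underline\tau$ is written as $\sqrt\alpha\,\underline\kappa$. For $x>\underline x$, let $\tau(x)$ be the solution of $\chi(\tau)=x$ that exceeds $\underline\tau$.

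**Lemma 1.** *For $x\ge0$, the function*
$$\varphi_x(a,b)=-xab-\log(1-a)-\alpha\log(1-b)$$
*attains a minimum $g(x)$ on $[0,1)^2$. The minimizer is the origin if $x<\underline x$, and has $ab>0$ if $x>\underline x$. The function $g$ is continuous, vanishes on $[0,\underline x]$, and satisfies $xg'(x)=-\tau(x)$ for $x>\underline x$.*

*Proof.* A minimum exists because $\varphi_x\to\infty$ as $a$ or $b$ tends to $1$. On the axes, $\varphi_x\ge0$, with equality only at the origin. Interior critical points satisfy $xb(1-a)=1$ and $xa(1-b)=\alpha$. With $\tau=xab$, these equations say
$$a=\frac{\tau}{1+\tau},\qquad b=\frac{\tau}{\alpha+\tau},\qquad x=\chi(\tau).$$
Conversely, every positive root of $\chi(\tau)=x$ gives such a point. The critical value is $\tau\,\Xi(\tau)$, which has the sign of $\underline\tau-\tau$.

If $x<\underline x$, all roots are below $\underline\tau$. If $x=\underline x$, no root exceeds $\underline\tau$. If $x>\underline x$, exactly one root does, so $g(x)=\tau(x)\,\Xi(\tau(x))<0$. This identifies the minimizers and shows that $g$ is continuous. For $x>\underline x$, the minimizer is a critical point depending smoothly on $x$. Hence $g'(x)=\partial_x\varphi_x=-ab=-\tau(x)/x$. ∎

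### 3.2 Minimum Free Energy

We use Horn's inequality [9; 10, Section 3.3]. If $\gamma_h(T)$ denotes the $h$-th largest singular value of $T$, then for every $k$,
$$\sum_{h\le k}\gamma_h(T_1T_2T_3)^2\le\sum_{h\le k}\gamma_h(T_1)^2\gamma_h(T_2)^2\gamma_h(T_3)^2 .$$

**Theorem 1.** *Let $x_h=\gamma_h^2/(M\sigma^2)$. Then*
$$\frac2M F_{\min}(\sigma^2)=L\log(2\pi\sigma^2)+\sum_{h=1}^Lx_h+\sum_{h=1}^Hg(x_h).\tag{2}$$
*EVB solutions at $\sigma^2$ exist, and each satisfies*
$$\#\{h\le H:x_h>\underline x\}\le\hat H\le\#\{h\le H:x_h\ge\underline x\}.\tag{3}$$

*Proof.* **Lower bound.** We may assume $F<\infty$, so that $r(A)$ and $r(B)$ have densities and finite second moments. Put
$$S_A=\langle A^\top A\rangle,\quad S_B=\langle B^\top B\rangle,\quad X=\langle A\rangle S_A^{-1/2},\quad Y=\langle B\rangle S_B^{-1/2},\quad W=S_B^{1/2}S_A^{1/2}.$$
Then $\hat U=YWX^\top$. The matrix $\Sigma_A=(S_A-\langle A\rangle^\top\langle A\rangle)/M$ is positive definite, so $X^\top X\prec I$. Likewise, $Y^\top Y\prec I$.

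Let $q$ be the Gaussian density with mean $\langle A\rangle$ and independent rows of covariance $\Sigma_A$. Since $\langle\log r(A)\rangle\ge\langle\log q(A)\rangle$,
$$\begin{aligned}2\,\mathrm{KL}\big(r(A)\|p(A)\big)&\ge M\log\frac{\det C_A}{\det\Sigma_A}+\operatorname{tr}(C_A^{-1}S_A)-MH\\&\ge M\log\frac{\det(S_A/M)}{\det\Sigma_A}=-M\log\det(I-X^\top X).\end{aligned}$$
The second step applies $\lambda-1\ge\log\lambda$ to the eigenvalues of $C_A^{-1}S_A/M$. The same bound holds for $B$, with $L$ and $Y$ in place of $M$ and $X$.

By independence, $\langle\|BA^\top\|_{\rm Fro}^2\rangle=\operatorname{tr}(S_AS_B)=\|W\|_{\rm Fro}^2$. Completing the square gives
$$\langle\|V-BA^\top\|_{\rm Fro}^2\rangle=\|V\|_{\rm Fro}^2+\|W-Y^\top VX\|_{\rm Fro}^2-\|Y^\top VX\|_{\rm Fro}^2 .$$
Thus $2F/M-L\log(2\pi\sigma^2)-\sum_{h\le L}x_h$ is at least
$$G(X,Y,W)=\frac{\|W-Y^\top VX\|_{\rm Fro}^2-\|Y^\top VX\|_{\rm Fro}^2}{M\sigma^2}-\log\det(I-X^\top X)-\alpha\log\det(I-Y^\top Y).$$
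Let $a_h$ and $b_h$ be the squared singular values of $X$ and $Y$ in non-increasing order, and let $k=\operatorname{rank}(Y^\top VX)$. Horn's inequality gives
$$\|Y^\top VX\|_{\rm Fro}^2\le\sum_{h\le k}\gamma_h^2a_hb_h\le\sum_{h\le H}\gamma_h^2a_hb_h .\tag{4}$$
Therefore
$$G\ge\sum_{h\le H}\varphi_{x_h}(a_h,b_h)\ge\sum_{h\le H}g(x_h).\tag{5}$$

**Upper bound.** Now let $(a_h,b_h)$ minimize $\varphi_{x_h}$, and let $w_h>0$. Take $C_A=\operatorname{diag}(w_h)/M$ and $C_B=\operatorname{diag}(w_h)/L$. Under $r$, let all columns be independent, with the $h$-th columns of $A$ and $B$ distributed as
$$\mathcal N\Big(\sqrt{w_ha_h}\,\omega_{a_h},\ \tfrac{w_h(1-a_h)}{M}I\Big),\qquad \mathcal N\Big(\sqrt{w_hb_h}\,\omega_{b_h},\ \tfrac{w_h(1-b_h)}{L}I\Big).$$
Both KL bounds are then equalities. Moreover, $W=\operatorname{diag}(w_h)$ and $Y^\top VX=\operatorname{diag}(\gamma_h\sqrt{a_hb_h})$. Letting $w_h\to\gamma_h\sqrt{a_hb_h}$ proves (2).

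**Rank.** The function $G$ is continuous. Its sublevel sets are compact, because $\|Y^\top VX\|_{\rm Fro}\le\|V\|_{\rm Fro}$. Hence EVB solutions exist, and each equals $YWX^\top$ for a triple with equality throughout (4) and (5).

For such a triple, $W=Y^\top VX$. The solution is therefore $YY^\top VXX^\top$, whose rank is $k$. We have $\gamma_h^2a_hb_h>0$ for $h\le k$, since $X$, $Y$ and $V$ have rank at least $k$. Equality in (4) gives $\gamma_h^2a_hb_h=0$ for $k<h\le H$. Finally, each $(a_h,b_h)$ minimizes $\varphi_{x_h}$, so Lemma 1 yields (3). ∎

### 3.3 Singular Values in the Large-Scale Limit

By the *large-scale limit* we mean the following setting.

- The dimensions $L$ and $M$ tend to infinity with $\alpha$ fixed, and $V=U^*+\mathcal E$.
- The signal $U^*$ is deterministic, with fixed rank $H^*$ and singular values $\gamma_1^*\ge\dots\ge\gamma^*_{H^*}>0$. Its singular values and vectors may vary arbitrarily with $M$.
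- The noise $\mathcal E$ is the upper left corner of an infinite i.i.d. array with mean zero, variance $\sigma_*^2>0$ and finite fourth moment.

The fourth moment is not listed in [18, Theorem 5]. It is a hypothesis of the result [4] invoked there, and the theorem is false without it (Section 5.2).

Write
$$y_h=\frac{\gamma_h^2}{M\sigma_*^2},\qquad \nu_h=\frac{\gamma_h^{*2}}{M\sigma_*^2},\qquad \nu_{H^*+1}=0,\qquad \xi=\frac{H^*}{L}.$$
With $\underline u=(1-\sqrt\alpha)^2$, the Marčenko–Pastur (MP) density is
$$p_{\rm MP}(u)=\frac{\sqrt{(u-\underline u)(\overline u-u)}}{2\pi\alpha u}\qquad(\underline u<u<\overline u),$$
and zero elsewhere. Its mean is $1$. Let $\delta$ be the supremum distance between the empirical distribution function of $y_1,\dots,y_L$ and the MP distribution function.

**Proposition 1 (MP law [15, 2]).** *In the large-scale limit, $\delta\to0$ almost surely. The fourth moment is not needed for this.*

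The usual statement concerns $\mathcal E$ alone. By interlacing, adding $U^*$ changes the empirical distribution function by at most $\xi$. The convergence is uniform because the limit is continuous.

**Proposition 2 (Outliers).** *Fix $t>\sqrt\alpha$ and $1\le h\le H^*+1$. In the large-scale limit, almost surely,*
$$\liminf\nu_h>t\ \Longrightarrow\ \liminf y_h\ge\chi(t),\qquad\quad \limsup\nu_h<t\ \Longrightarrow\ \limsup y_h\le\chi(t).$$

This is the standard outlier formula $y_h\to\chi(\max\{\nu_h,\sqrt\alpha\})$ [4, 6, 8]. The usual versions restrict the signal or the noise further, so the Appendix derives this form from published results on pure noise.

## 4 Analysis with Unknown Noise Variance

We now locate all local minimizers of $F_{\min}$ and read off the rank.

### 4.1 Bounds on the Slope of the Free Energy

Put $s=\sigma_*^2/\sigma^2$, so that $x_h=sy_h$, and let $\Omega(s)=2F_{\min}(\sigma_*^2/s)/(LM)$. By (2) and Lemma 1, $\Omega$ is continuous. Except at the finitely many $s$ for which some $x_h$ equals $\underline x$,
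$$s\,\Omega'(s)=\frac1L\sum_{h=1}^L\rho_h-1,\qquad \rho_h=\begin{cases}x_h-\tau(x_h)&\text{if }h\le H\text{ and }x_h>\underline x,\\ x_h&\text{otherwise.}\end{cases}\tag{6}$$
In the first case, $\rho_h=1+\alpha+\alpha/\tau(x_h)$ lies between $1+\alpha$ and $\underline x$. Consequently,
$$f(x_h)\le\rho_h\le x_h\ \text{ for all }h,\qquad \rho_h\le\underline x\ \text{ for }h\le H,\tag{7}$$
where $f(x)=x$ for $x\le\overline u$, and $f(x)=1+\alpha$ for $x>\overline u$.

**Theorem 2.** *Assume $H\ge H^*$, and let*
$$m=\frac1L\sum_{h>H^*}y_h,\qquad \beta(s)=\alpha\int_{\overline u/s}^{\overline u}p_{\rm MP}(u)\,du .$$
*For every $V$, wherever (6) applies,*
$$s\,\Omega'(s)\le\xi\underline x+sm-1,\tag{8}$$
$$s\,\Omega'(s)\ge\beta(s)-6\delta\qquad\text{if }s\ge1.\tag{9}$$
*For each $\varepsilon\in(0,1)$, the following holds in the large-scale limit, almost surely for all large $M$: $\Omega$ attains its minimum, and all its local minimizers lie in $[1-\varepsilon,1+\varepsilon]$.*

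*Proof.* For (8), use $\rho_h\le\underline x$ for $h\le H^*$ and $\rho_h\le sy_h$ for $h>H^*$.

For (9), write
$$f(x)=\int_0^{\overline u}\mathbf 1\{x>v\}\,dv-2\sqrt\alpha\,\mathbf 1\{x>\overline u\}.$$
Since $\overline u+2\sqrt\alpha\le6$, the average of the $f(sy_h)$ is within $6\delta$ of $\int f(su)p_{\rm MP}(u)\,du$. Substitute $x=su$ and split the integral at $x=\overline u$. By (6) and (7),
$$s\,\Omega'(s)\ge\int_{\underline u}^{\overline u}(x-1)\,\ell(x)\,p_{\rm MP}(x)\,dx+\beta(s)-6\delta,$$
where
$$\ell(x)=\frac{p_{\rm MP}(x/s)}{s\,p_{\rm MP}(x)}=\frac1s\sqrt{\Big(1-\frac{(s-1)\underline u}{x-\underline u}\Big)_+\Big(1+\frac{(s-1)\overline u}{\overline u-x}\Big)} .$$
Both factors under the root are nonnegative and nondecreasing in $x$. Hence $(x-1)\ell(x)\ge(x-1)\ell(1)$. The MP law has mean $1$, so the integral is nonnegative. This proves (9).

Now pass to the limit. Since $U^*$ has rank $H^*$, the Eckart–Young theorem gives $m\le\|\mathcal E\|_{\rm Fro}^2/(LM\sigma_*^2)$, and the right side tends to $1$ almost surely. Also $\xi\to0$ and $\delta\to0$, while $\beta(s)\ge\beta(1+\varepsilon)>0$ for $s\ge1+\varepsilon$. For large $M$, the continuous function $\Omega$ is therefore strictly decreasing on $(0,1-\varepsilon]$ and strictly increasing on $[1+\varepsilon,\infty)$. ∎

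The same monotonicity covers a local search restricted to any interval that contains a global minimizer.

### 4.2 Condition for Perfect Recovery

We can now prove the main theorem. Condition (11) below is that of [18, Theorem 5].

**Theorem 3.** *Consider the large-scale limit with any model ranks $H\ge H^*$. Suppose that $H^*=0$ or*
$$\liminf\nu_{H^*}>\underline\tau .\tag{10}$$
*Then, almost surely for all large $M$, $F_{\min}$ has a local minimizer, and every EVB solution at every local minimizer has rank $\hat H=H^*$. In particular, this holds if $\xi=0$, or if for all large $M$*
$$\xi<\frac1{\underline x}\qquad\text{and}\qquad \gamma_{H^*}^{*2}>\Big(\frac{\underline x-1}{1-\underline x\xi}-\alpha\Big)M\sigma_*^2 .\tag{11}$$

*Proof.* Proposition 2 with $\sqrt\alpha<t<\underline\tau$ gives $\limsup y_{H^*+1}<\underline x$. If $H^*\ge1$, the same proposition with $\underline\tau<t<\liminf\nu_{H^*}$ gives $\liminf y_{H^*}>\underline x$. Apply Theorem 2 with a sufficiently small $\varepsilon$. For large $M$, local minimizers exist, and each of them satisfies
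$$sy_{H^*+1}<\underline x<sy_{H^*},$$
where the second inequality is omitted if $H^*=0$. By (3), $\hat H=H^*$.

Finally, (11) implies $\nu_{H^*}>\underline x-1-\alpha=\underline\tau+\alpha/\underline\tau$, and hence (10). ∎

The constant in (10) cannot be lowered. If $H^*\ge1$ and $\limsup\nu_{H^*}<\underline\tau$, the same argument gives $sy_{H^*}<\underline x$, and so $\hat H<H^*$ for large $M$.

## 5 Discussion

We compare the proof with earlier work and comment on two of the hypotheses.

### 5.1 Origin of the Simplification

Once the prior has been eliminated, the lower bound on the KL terms depends only on the singular values of $X$ and $Y$. Horn's inequality then handles all orientations at once. We therefore need neither the diagonality theorem [16, 17], nor the VB solution for a fixed prior, nor a separate optimization of that solution over the prior. Whitening the factors has been used before to accelerate VB iterations [14]. Here it produces a global bound.

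The stationarity equation behind (6), and bounds of the type (7), appear in [18]. The monotonicity of $\ell$ expresses log-concavity of the MP law on a logarithmic scale, the property exploited in [19]. We use it only through Chebyshev's classical comparison $(x-1)(\ell(x)-\ell(1))\ge0$. Replacing $\rho_h$ by its minorant $f(x_h)$ removes the quasi-convexity analysis and Ibragimov's theorem. It also gives an error bound uniform in $s$, so the conclusion applies to the local minima of the finite-size objective. The preliminary rank and variance bounds of [18, Theorem 4] are not needed.

### 5.2 Role of the Rank Ratio and the Fourth Moment

Although $\xi\to0$ in the theorem, [18] keeps it in (11) as a guide to finite sizes. Our inequalities reproduce this dependence. Let $1\le H^*\le H$, assume (11), and suppose that a finite matrix has the following idealized spectrum:

- $y_{H^*}\ge1+\alpha+\nu_{H^*}$;
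- the values $y_h$ with $h>H^*$ are at most $\overline u$ and have mean at most $1$;
- their empirical distribution function is within $\delta'$ of the MP one, where $6\delta'<\beta(\underline x/\overline u)$.

By (8), every local minimizer has $s\ge(1-\xi\underline x)/(1-\xi)$. The second inequality in (11) says exactly that
$$\frac{1-\xi\underline x}{1-\xi}\,(1+\alpha+\nu_{H^*})>\underline x ,$$
so $sy_{H^*}>\underline x$.

Suppose also that $sy_{H^*+1}\ge\underline x$. Then $s\ge\underline x/\overline u$. Near this $s$, the first $H^*$ of the $\rho_h$ exceed $1$ by (7), and the proof of (9) shows that the average of the others does too. Thus $\Omega$ is strictly increasing near $s$, a contradiction. Hence $\hat H=H^*$ for such a spectrum, with $\xi$ positive. We do not claim that matrices of rank proportional to $L$ have such spectra.

The fourth moment cannot be dropped. If it is infinite and $H^*=0$, then $\limsup y_1=\infty$ almost surely [3]. Theorem 2 uses only two moments, so all local minimizers still tend to $s=1$. By (3), $\hat H\ge1$ infinitely often.

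## 6 Conclusion

We have proved the recovery theorem of Nakajima et al. for fixed rank, fixed aspect ratio, and i.i.d. noise with a finite fourth moment. Apart from standard random matrix theory, the proof consists of one matrix inequality for the free energy, a minimization in two variables, and two bounds on a derivative.

## Appendix: Proof of Proposition 2

The argument is the usual linearization [6] followed by an inertia count, as in [11, 20]. Let $Z$ be $M^{-1/2}$ times the $L\times M$ corner of an i.i.d. array with mean zero, variance $v^2$ and finite fourth moment. Fix $t>\sqrt\alpha$, and put
$$z=\chi(t)>\overline u,\qquad N=\begin{pmatrix}I_L&-Z\\-Z^\top&zI_M\end{pmatrix},\qquad \Pi=\begin{pmatrix}\frac{1+t}{t}I_L&0\\0&\frac1{1+t}I_M\end{pmatrix}.$$
We quote two results.

**(a)** $\|Z\|_{\rm op}\to v(1+\sqrt\alpha)$ almost surely [21].

**(b)** If $v=1$ and the array is bounded, then $e^\top(N^{-1}-\Pi)e'\to0$ almost surely, for any deterministic sequences of unit vectors $e,e'$.

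Statement (b) is the isotropic MP law at one fixed point outside the spectrum [13; 5, Lemma 4.4], up to a sign and a rescaling of the blocks. The Stieltjes transform used there solves $z=-1/\mathsf m+\alpha/(1+\mathsf m)$ and equals $-1/(1+t)$. The exceptional probabilities there are summable, which gives almost sure convergence.

Suppose first that the noise is bounded. Write $V/(\sqrt M\sigma_*)=P\Gamma Q^\top+Z$, where $P$ and $Q$ have orthonormal columns and $\Gamma=\operatorname{diag}(\sqrt{\nu_1},\dots,\sqrt{\nu_{H^*}})$. By (a), $N\succ0$ for large $M$. Set
$$J=\begin{pmatrix}P&0\\0&Q\end{pmatrix},\qquad D=\begin{pmatrix}0&\Gamma\\\Gamma&0\end{pmatrix},\qquad K=J^\top N^{-1}J .$$

By the Schur complement, $n=\#\{j:y_j>z\}$ is the number of negative eigenvalues of $N-JDJ^\top$. Equivalently, it is the number of eigenvalues of $N^{-1}JDJ^\top$ above $1$. That matrix has the same nonzero eigenvalues as $KD$. Hence $n$ is the number of negative eigenvalues of $K^{-1}-D$.

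By (b), $K^{-1}-D$ differs by $o(1)$ in operator norm from a matrix that splits into the blocks
$$\begin{pmatrix}t/(1+t)&-\sqrt{\nu_j}\\-\sqrt{\nu_j}&1+t\end{pmatrix},\qquad j=1,\dots,H^* .$$
The larger eigenvalue of each block is at least $1+t$. The smaller one decreases strictly with $\nu_j$ and vanishes at $\nu_j=t$. By Weyl's inequality, $\liminf\nu_h>t$ implies $n\ge h$ for large $M$, and $\limsup\nu_h<t$ implies $n<h$. These are the two assertions.

For general noise, truncate the entries of $\mathcal E/\sigma_*$ at a level $R$, and then center and standardize them. The difference from the original array is i.i.d. with mean zero and finite fourth moment, and its variance $v_R^2$ tends to $0$ as $R\to\infty$. By (a) and Weyl's inequality, each $\sqrt{y_h}$ changes by at most $2v_R+o(1)$. Letting $R\to\infty$ through the integers completes the proof. ∎
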